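# The Filter Order Is the Communication Cost of Local Filtering over Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much communication a graph filter requires when the nodes may use any local protocol. Messages may be nonlinear, arbitrarily precise, and sent at data-dependent times, and silence is free. We prove that on a locally tree-like regular expander, a protocol with $m$ transmissions per node has at least one quarter of the mean square deviation of the best finite impulse response filter of order $C(m+1)$. The constant $C$ depends only on the spectral gap. The bound covers every filter on almost every large regular graph, for protocols running up to a constant times $\log N$ rounds on $N$ nodes. Both hypotheses matter: a bounded number of transmissions suffices on lattices, and also when the latency reaches twice the diameter. We then give an error feedback recursion that meets the bound, for low-pass and rational filters, with a constant average number of bits per transmission. With $m$ bits per node, the optimal deviation is $\Theta(1/m)$ for the ideal low-pass filter and decays as $e^{-\Theta(\delta m)}$ for a pole pair at distance $\delta$ from the interior of the spectrum.

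## I. Introduction

Graph filters are attractive for networked data because neighbors can implement them by exchanging messages. A finite impulse response (FIR) filter of order $T$ asks every node to transmit $T$ times [2]. An infinite impulse response (IIR) filter asks it to transmit until a recursion has converged [3]. Sharp frequency responses need high orders or slow recursions, so communication dominates their cost.

There are two ways to reduce this cost. Messages can be shortened by quantization [4], [5], or made rarer by asynchronous or event-triggered updates [6], [7]. Zheng, Liu, Lou, Vlaski and Al-Naffouri [1] combine the two. They derive optimal diagonal error feedback for quantized filters, including filters with random node-asynchronous updates. In their experiments, feedback lowers the error floor, whereas updating fewer nodes mainly slows convergence.

This raises a question that no analysis of a fixed recursion can settle. *Can some combination of coding, local memory and scheduling implement a filter with far fewer transmissions than its order?* Propagation distance does not exclude this. Data must travel $T$ hops, but one message can carry many values, and a node can wait until they have all arrived. On a lattice, this reduces the cost of every FIR filter to a constant. Moreover, a node that stays silent reveals something about its data at no cost.

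In this paper, we show that the answer is negative on typical sparse regular networks. The key observation concerns a period in which few links are used. The information arriving at a link during that period is a normalized sum of many small contributions. Expansion prevents this sum from concentrating on the rare occasions when the link is used. Most of it must therefore wait for a later period after a bounded number of hops.

### A. Related Works

*1) Quantized and Asynchronous Graph Filtering:* Bit allocation [4], decreasing step sizes [5] and error feedback [1] improve particular recursions. Random asynchronous IIR filters converge under suitable stability conditions [6]. These results do not bound the performance of other protocols. Our recursion builds on error spectrum shaping [1], [8]. Placing a zero of the noise transfer function at the decoder's evaluation point is the idea behind $\beta$-encoders [9].

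*2) Converses for Distributed Computation:* Cut-set bounds and their refinements have been developed for averaging and function computation [10]–[12]. Bit lower bounds are also known for linear systems and optimization with distributed problem data [13]–[15]. These bounds limit how much information must be conveyed, so they do not count messages of unlimited precision. Lower bounds in the sleeping model [16] charge for listening, which is free here.

The closest results in form are those of Dereziński, Epperly and Meyer [17] and Chen *et al.* [18]. They show that polynomial approximation degree lower bounds the number of matrix–vector queries to an unknown matrix. In our problem the matrix is known, the graph has fixed degree, and the nodes need not form matrix–vector products. We are not aware of an earlier transmission lower bound that grows with the filter order in this setting.

*3) Local Algorithms on Trees:* The proof uses the rectangle property of communication protocols [19] and, like [12], follows conditional means along a tree. Lemma 2 is an elementary relative of the mixing bounds for non-backtracking walks in [20] and the correlation bounds for local algorithms in [21]. The new step is a fourth-moment contraction that holds for data-dependent transmission times.

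### B. Paper Contributions

1. We prove that FIR filtering is optimal among all local protocols on locally tree-like regular expanders, up to constant factors in transmissions and deviation. The constants do not depend on the filter, the accuracy or the degree (Theorems 1 and 2).
2. We construct an error feedback recursion with a constant average number of bits per message. For an IIR section, it cancels the quantization noise exactly, with no statistical model of that noise (Proposition 4).
3. We determine the optimal trade-off between bits and deviation, up to constants, for the ideal low-pass filter and for IIR pole pairs (Theorem 3).

### C. Organization and Notation

Section II defines the model. Section III gives the converse, and Section IV gives the recursion. Section V applies both, and Section VI concludes. The longer proofs are in the Appendix.

Boldface letters denote vectors and matrices. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $a_+=\max(a,0)$. A *link* $e=(u\to v)$ is an oriented edge with tail $u$ and head $v$. For random variables $g_e$ indexed by links, $\langle g\rangle$ is the average of $\mathbb E g_e$ over all links, and
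$$\|g\|_{(p)}=\langle |g|^p\rangle^{1/p}.$$
Unnumbered constants $c,C>0$ may change between occurrences.

## II. Graph Filtering Protocols and Their Cost

### A. Networks and Filters

Let $\mathcal G$ be a simple $d$-regular graph on $N$ nodes, where $d\ge3$, and put $q=d-1$. The shift is $\mathbf S=\mathbf A/d$, where $\mathbf A$ is the adjacency matrix. Filters of the Laplacian are included, since it is an affine function of $\mathbf S$.

The input is $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf I)$. For a real response $h$, an output $\hat{\mathbf y}$ has mean square deviation
$$\mathrm{MSD}=\frac1N\,\mathbb E\|\hat{\mathbf y}-h(\mathbf S)\mathbf x\|_2^2 .$$

**Assumption 1** (Locally tree-like expander). *For a gap $\gamma>0$ and an integer horizon $R\ge1$:*

1. *Every eigenvalue of $\mathbf S$ on the orthogonal complement of $\mathbf 1$ has modulus at most $1-\gamma$.*
2. *At least 90% of the nodes are* good, *meaning that the ball of radius $3R$ around the node induces a tree.*

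A sequence of such graphs is *admissible* if $d$ and $\gamma$ are fixed, $R\to\infty$, and the fraction of good nodes tends to one.

Uniformly random $d$-regular graphs meet these conditions with probability tending to one, with
$$\gamma=\tfrac1{20},\qquad R=\lfloor\tfrac17\log_qN\rfloor .$$
Indeed, Friedman's theorem [22] bounds their nontrivial eigenvalues in modulus by $2\sqrt q/d+o(1)$, and $2\sqrt q/d<0.95$. Exploring a ball of radius $3R$ in the pairing model closes a cycle with probability $O(q^{6R}/N)=o(1)$.

Put $\lambda_0=2\sqrt q/d$. The spectral measure of the infinite $d$-regular tree is the Kesten–McKay law $\mu$ on $[-\lambda_0,\lambda_0]$ [23]. In the variable $\lambda=\lambda_0\cos\omega$, this law and its orthonormal polynomials are
$$
d\mu=\frac{2dq\sin^2\omega}{\pi(d^2-4q\cos^2\omega)}\,d\omega,\qquad
p_k=\sqrt{\frac qd}\,\frac{\sin((k+1)\omega)-q^{-1}\sin((k-1)\omega)}{\sin\omega}
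\tag{1}
$$
for $k\ge1$, with $p_0=1$. The matrix $\sqrt{dq^{k-1}}\,p_k(\mathbf S)$ counts non-backtracking walks of length $k$ [20]. Hence, at a good node $v$ and for $1\le k\le3R$,
$$
X_v^k:=[p_k(\mathbf S)\mathbf x]_v=\frac1{\sqrt{dq^{k-1}}}\sum_{\mathrm{dist}(u,v)=k}x_u .
\tag{2}
$$
Together with $X_v^0=x_v$, these variables are orthonormal.

Expanding $h=\sum_kc_kp_k$ in $L^2(\mu)$, define
$$
\mathcal E_h(s)=\sum_{k>s}c_k^2=\min_{\deg p\le s}\|h-p\|_{L^2(\mu)}^2 .
\tag{3}
$$
Along an admissible sequence, the moments of the spectral distribution converge to those of $\mu$. Thus, if $h$ is bounded with finitely many discontinuities and $p$ is a polynomial,
$$
N^{-1}\|h(\mathbf S)-p(\mathbf S)\|_F^2\longrightarrow\|h-p\|_{L^2(\mu)}^2 .
\tag{4}
$$
So $\mathcal E_h(s)$ is the limiting MSD of the best unquantized FIR filter of order $s$.

### B. Communication Model

**Definition 1** (Protocol). *A protocol runs for at most $R$ rounds. In each round, on each outgoing link, a node either stays silent or sends a real vector of any length. Its actions and its final output are arbitrary measurable functions of its input, everything it has received in earlier rounds, and a shared random seed independent of $\mathbf x$. These functions may depend on the node, the round, the filter and the whole graph.*

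*The* message cost *is the expected number of messages divided by the number $dN$ of links. When messages are nonempty binary words, the* bit cost *is their expected total length divided by $dN$.*

If the nodes broadcast $m$ times on average, the message cost is $m$. Let $D^{\rm msg}(m)$ and $D^{\rm bit}(m)$ be the infima of the MSD at message cost and bit cost at most $m$. Clearly $D^{\rm msg}(m)\le D^{\rm bit}(m)$.

**Remark 1** (Scope of the model). Definition 1 includes quantization, error feedback, event triggering and coding by timing. Dither, random node selection and input-independent link failures can be placed in the seed.

It also covers ideal entropy coding. Given the seed and the past of a link, relabel its most likely next symbol as silence. A message is then sent with probability $1-p_{\max}\le\log_2(1/p_{\max})$, which is at most the conditional entropy of the symbol. Our converse therefore holds with $m$ equal to the entropy per link.

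## III. Information Propagation and the Converse

Assumption 1 holds throughout this section. Until Theorem 1, the protocol is deterministic.

### A. Conditional Means on Links

Let $0\le k<R$. Call $e=(u\to v)$ *$k$-good* if the ball of radius $R+k+1$ around $u$ induces a tree. For such a link, let $L_e^k$ consist of the $q^k$ nodes at distance $k$ from $u$ on the side away from $v$.

Let $\mathcal F_e^k(t)$ be generated by all inputs outside $L_e^k$ and by the symbols on $e$, including silences, up to round $t$. Define
$$
Y_e^k=q^{-k/2}\sum_{w\in L_e^k}x_w,\qquad M_e^k(t)=\mathbb E[Y_e^k\mid\mathcal F_e^k(t)] .
\tag{5}
$$
Set $M_e^k=0$ on links that are not $k$-good. The martingale $M_e^k$ measures what has crossed $e$ about the inputs $k$ hops behind it, as seen by an observer who knows every other input. It satisfies $M^k(0)=0$ and $\|M^k(t)\|_{(4)}\le3^{1/4}$.

In a tree, the *branch* of a link is the component containing its tail after the edge is deleted.

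**Lemma 1** (Independent branches). *Consider links $f\in\mathcal I$ of a tree. Suppose that their branches are disjoint and that their heads lie in the set of remaining nodes, called the core. For each $f$, fix a subset $L_f$ of its branch and a linear function $Y_f$ of the inputs in $L_f$. Define $\mathcal F_f(t)$ and $M_f(t)$ as in (5).*

*Let $\mathcal H(t)$ be generated by the inputs outside $\bigcup_fL_f$ and the symbols on all links of $\mathcal I$ up to round $t$. Refine this filtration by revealing each round's symbols one link at a time. Then:*

1. *$\mathbb E[Y_f\mid\mathcal H(t)]=M_f(t)$.*
2. *In the refined filtration, the conditional mean of $Y_f$ changes only when a symbol of $f$ is revealed. In round $t$ its increment is $\Delta M_f(t)=M_f(t)-M_f(t-1)$, with conditional variance $\mathbb E[\Delta M_f(t)^2\mid\mathcal F_f(t-1)]$.*
3. *The symbols sent by core nodes up to round $t+1$ are $\mathcal H(t)$-measurable.*

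*Proof.* See Appendix A.

Let $\mathbf P$ be the non-backtracking averaging operator on links:
$$[\mathbf Pg]_{(u\to v)}=\frac1q\sum_{w\sim u,\ w\ne v}g_{(w\to u)} .$$
It is doubly stochastic.

Suppose that $e$ is $k$-good and $1\le j\le k$. The $q^j$ links $f$ lying $j$ steps behind $e$ are $(k-j)$-good, and their sets $L_f^{k-j}$ partition $L_e^k$. Nodes outside the tree around $e$ cannot affect the symbols on these edges, or on $e$, within $R$ rounds. We may therefore disconnect those nodes, count them as part of the core, and apply Lemma 1. It gives
$$
Z_e(t):=\mathbb E[Y_e^k\mid\mathcal H(t)]=q^{j/2}[\mathbf P^jM^{k-j}(t)]_e .
$$
Since $\mathcal F_e^k(t+1)\subseteq\mathcal H(t)$, it also gives
$$
M_e^k(t)=\mathbb E[Z_e(t')\mid\mathcal F_e^k(t)]\qquad\text{whenever } t'\ge\max(t-1,0).
\tag{6}
$$

**Lemma 2** (Mixing of local fields). *Suppose that each $V_f$ is a square-integrable function of the inputs within distance $R$ of the tail of $f$. For $1\le j\le R$,*
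$$
\|\mathbf P^jV-\langle V\rangle\|_{(2)}\le\vartheta_j\|V\|_{(2)},\qquad
\vartheta_j=(1-\gamma/4)^{\lfloor j/2\rfloor}+2^{1-j/2}.
$$

*Proof.* See Appendix B.

**Proposition 1** (Incoming information is spread out). *Let $1\le j\le k<R$ and $0\le t_0\le t_1\le R$. Put*
$$\sigma=\|M^{k-j}(t_1)-M^{k-j}(t_0)\|_{(4)} .$$
*Let $\xi_e=Z_e(t_1)-Z_e(t_0)$ on $k$-good links and $\xi_e=0$ elsewhere. There is an absolute constant $C_0\ge1$ such that, for every $K>0$,*
$$
\|\xi\|_{(4)}\le C_0\sigma,\qquad
\big\langle(|\xi|-K\sigma)_+^4\big\rangle\le C_0\,(K^{-2}+\vartheta_j)\,\sigma^4 .
\tag{7}
$$

*Proof.* See Appendix C.

Both bounds are relative to $\sigma$. They remain useful when the incoming information is exponentially small, which is what allows us to iterate them.

### B. Propagation During Quiet Intervals

Call an interval of rounds $(t_0,t_1]$ *$\eta$-quiet* if its contribution to the message cost is at most $\eta$. It may contain any number of rounds.

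**Proposition 2** (Contraction). *There are $j\ge1$ and $\eta>0$, depending only on $\gamma$, such that the following hold for $j\le k<R$. For every round,*
$$
\|M^k(t+1)\|_{(4)}\le C_0\|M^{k-j}(t)\|_{(4)} .
\tag{8}
$$
*For every $\eta$-quiet interval, the increments $g^k=M^k(t_1)-M^k(t_0)$ satisfy*
$$
\|g^k\|_{(4)}\le2C_0\|M^{k-j}(t_0)\|_{(4)}+\tfrac14\|g^{k-j}\|_{(4)} .
\tag{9}
$$

*Proof.* See Appendix D.

The first term in (9) is information that was already $j$ hops away when the interval began. The second is information that reached that distance during the interval, and it is attenuated by a factor of four.

**Proposition 3** (Reach of a protocol). *With $j$ and $\eta$ as above, a protocol of message cost $m$ satisfies*
$$
\|M^k(R)\|_{(4)}\le2\,(18C_0^2)^{m/\eta+1}\,2^{-\lfloor k/j\rfloor},\qquad0\le k<R .
\tag{10}
$$

*Proof.* Define
$$\Phi(t)=\max\Big\{2,\ \max_{k<R}2^{\lfloor k/j\rfloor}\|M^k(t)\|_{(4)}\Big\},$$
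so that $\Phi(0)=2$. Levels $k<j$ contribute at most $2$. By (8), $\Phi(t+1)\le2C_0\Phi(t)$.

On a quiet interval, put $\Gamma=\max_{k<R}2^{\lfloor k/j\rfloor}\|g^k\|_{(4)}$. Inequality (9) gives
$$\Gamma\le\max\{4,\ 4C_0\Phi(t_0)+\Gamma/2\}.$$
Hence $\Gamma\le8C_0\Phi(t_0)$ and $\Phi(t_1)\le9C_0\Phi(t_0)$.

Partition time greedily into blocks. Each block is a longest quiet interval, possibly empty, followed by one round if any remains. Every block except possibly the last costs more than $\eta$, so there are at most $m/\eta+1$ blocks. Each multiplies $\Phi$ by at most $18C_0^2$. ∎

### C. Optimality of FIR Filtering

**Theorem 1** (Converse for arbitrary protocols). *There is a constant $C_\gamma$, depending only on $\gamma$, with the following property. Under Assumption 1, let $h$ be a polynomial of degree at most $3R$. Every protocol of message cost at most $m$, deterministic or randomized, satisfies*
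$$
\mathrm{MSD}\ \ge\ \tfrac14\,\mathcal E_h\big(C_\gamma(m+1)\big).
\tag{11}
$$

*Proof.* See Appendix E.

**Theorem 2** (Transmission cost of every filter). *Let $h$ be bounded on $[-1,1]$ with finitely many discontinuities. Along every admissible sequence, for every $m\ge0$,*
$$
\tfrac14\,\mathcal E_h\big(C_\gamma(m+1)\big)\ \le\ \liminf D^{\rm msg}(m)\ \le\ \limsup D^{\rm msg}(m)\ \le\ \mathcal E_h(m).
\tag{12}
$$

*Proof.* An FIR filter of order $\lfloor m\rfloor$ gives the upper bound, by (4).

For the lower bound, fix a polynomial $p$ and put $s=C_\gamma(m+1)$. Regard a protocol for $h$ as a protocol for $p$. Theorem 1, the triangle inequality and (4) give
$$
\liminf\sqrt{D^{\rm msg}(m)}\ \ge\ \tfrac12\sqrt{\mathcal E_p(s)}-\|h-p\|_{L^2(\mu)} .
$$
Now let $p\to h$ in $L^2(\mu)$. ∎

Theorem 2 reduces an optimization over all codes and schedules to least-squares filter design. In particular, no local rule for selecting the nodes that update can save more than a constant factor over synchronous FIR filtering. For random regular graphs, the factor is an absolute constant. We have not tried to optimize it.

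**Remark 2** (The latency limit is necessary). Given twice the diameter in rounds, the nodes can gather $\mathbf x$ along a breadth-first tree and send the output back. This computes every filter exactly with two broadcasts per node. Expanders have diameter $O(\log N)$. On random regular graphs, the cost therefore drops from the filter order to two at latency $\Theta(\log N)$.

**Remark 3** (The geometry matters). Tile a $D$-dimensional torus by cubes of side $T$, and enlarge each cube by $T$ in every direction. Gathering and redistributing inside each enlarged cube computes any FIR filter of order $T$ exactly. This takes $O(DT)$ rounds and at most $2\cdot3^D$ broadcasts per node, however large $T$ is.

**Remark 4** (Cuts do not explain the bound). If communication within each side of a cut were free, one message in each direction would suffice. Moreover, the block of $(\mathbf I-\psi\mathbf S)^{-1}$ across a cut has rank at most the number of cut edges, wherever the pole lies. The cost in (12) arises because no local schedule can serve all directions at once.

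## IV. Error Feedback at a Constant Number of Bits per Transmission

The upper bound in (12) uses real-valued messages. This section gives a recursion that uses short ones. It applies to every graph with a symmetric shift satisfying $\|\mathbf S\|_2\le1$.

Let $\mathcal T_k$ be the Chebyshev polynomials of the first kind. For $|u|<1$, put
$$
\boldsymbol\Psi(u)=\mathbf I+2\sum_{k\ge1}u^k\mathcal T_k(\mathbf S)=(1-u^2)\big[(1+u^2)\mathbf I-2u\mathbf S\big]^{-1}.
$$
Fix a complex number $\zeta$ with $|\zeta|=1$, a radius $r\in[\frac12,1]$, and quantizer steps $0<\Delta_t\le1$. Let $\varphi(z)=z(1+z)/2$. We identify a sequence $\mathbf w_t$, $t\ge0$, with the series $\mathbf w(z)=\sum_t\mathbf w_tz^t$. The state $\mathbf w_t$, the message $\mathbf a_t$ and the rounding error $\mathbf n_t$ are related by
$$
\mathbf w(z)=\boldsymbol\Psi\big(\zeta\varphi(z)\big)\big[\mathbf x+(1-z/r)^2\mathbf n(z)\big],\qquad
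\mathbf a(z)=(1-z)^2\mathbf w(z).
\tag{13}
$$

To implement (13), multiply its first equation by $(1+u^2)\mathbf I-2u\mathbf S$, with $u=\zeta\varphi(z)$. Since $\varphi(0)=0$, comparing coefficients gives
$$\mathbf a_t=\mathbf a_t^\circ+\mathbf n_t .$$
Here each node can compute its entry of $\mathbf a_t^\circ$ from its input, its past rounding errors, and the last four states of itself and its neighbors.

The node rounds the real and imaginary parts of that entry to the nearest multiples of $\Delta_t$. This defines $\mathbf a_t$ and $\mathbf n_t$, and every entry of $\mathbf n_t$ has modulus at most $\Delta_t$. The node broadcasts the two integers using a prefix code of logarithmic length. Its neighbors recover its state by summing the messages twice.

**Proposition 4** (Constant rate and exact compensation). *For an absolute constant $C$, the first $T$ rounds of (13) have bit cost at most*
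$$
C\Big(T+\sum_{t<T}\log\frac1{\Delta_t}\Big).
\tag{14}
$$
*Moreover, $\|\mathbf w_t\|_2\le2\|\mathbf x\|_2+18(t+1)\sqrt N$. If $r<1$, then for every input,*
$$
\sum_{t\ge0}r^t\mathbf w_t=\boldsymbol\Psi\big(\zeta\varphi(r)\big)\mathbf x .
\tag{15}
$$

*Proof.* See Appendix F.

Replacing the delay $z$ by $\varphi(z)$ damps the circulating noise at every temporal frequency but one. Sending second differences removes the resonance at that frequency. Finally, the feedback factor $(1-z/r)^2$ vanishes at the point where the output is evaluated, so (15) has no error floor even when $\Delta_t=1$.

## V. Application to Low-Pass and IIR Graph Filtering

We now treat the two kinds of response used in the experiments of [1].

**Theorem 3** (Optimal trade-off between bits and deviation). *The following hold along every admissible sequence, for all $m\ge1$.*

*(a) Let $h$ be the ideal low-pass response, equal to $1$ for $\lambda>\lambda_c$ and $0$ otherwise, where $|\lambda_c|<\lambda_0$. Then*
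$$
\frac cm\le\liminf D^{\rm msg}(m)\le\limsup D^{\rm bit}(m)\le\frac Cm ,
$$
*where $c$ and $C$ depend only on $d$, $\gamma$ and $\lambda_c$.*

*(b) Let $h(\lambda)=\Re[\alpha/(z_0-\lambda)]$, where $\alpha\ne0$, $|\Re z_0|\le\lambda_0/2$ and $\Im z_0=\delta\in(0,\frac14]$. Then*
$$
c'e^{-C\delta m}\le\liminf D^{\rm msg}(m)\le\limsup D^{\rm bit}(m)\le C'e^{-c\delta m},
$$
*where $c$ and $C$ depend only on $d$ and $\gamma$, and $c',C'>0$ do not depend on $m$.*

*Proof.* See Appendix G.

For these filters, a constant number of bits with error feedback is as useful as a message of unlimited precision sent at a freely chosen time.

**Remark 5** (Regression over networks). The Laplacian-regularized regression problem of [1] contains Tikhonov denoising as a special case. Its response has one real pole, and the computation in Appendix G shows that $\mathcal E_h(s)$ decays exactly geometrically. By Theorem 2, no local method for that problem, event-triggered or not, converges faster than linearly in the number of transmissions.

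## VI. Conclusion

On locally tree-like regular expanders, the number of transmissions that a local protocol needs is, up to constants, the order of an FIR filter of comparable accuracy. For ideal low-pass filters and IIR pole pairs, error feedback attains the same order in bits.

Two questions remain open. The first is whether the bit lower bound persists at unlimited latency, where the transmission bound fails. The second is whether it persists per signal when many signals are vector quantized together.

## Appendix: Mathematical Proofs

### A. Proof of Lemma 1

Statement 3 follows by induction on the round, since the core hears from the branches only through $\mathcal I$.

Fix $f$. Let $\mathcal A(t)$ be generated by the inputs in its branch outside $L_f$, together with the symbols in both directions on its edge up to round $t$. The inputs in $L_f$ and the inputs outside the branch are independent given $\mathcal A(0)$. Each new symbol is a function of one of these two groups and of the current conditioning. Adding such a function to the conditioning preserves conditional independence. The two groups are therefore independent given $\mathcal A(t)$, for every $t$.

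Now $\mathcal F_f(t)$ is generated by $\mathcal A(t)$ and the inputs outside the branch. Consequently, whenever
$$
\mathcal A(t)\subseteq\mathcal H\subseteq\mathcal F_f(t),
\tag{16}
$$
any integrable function of the inputs in $L_f$ and of $\mathcal H$ has the same conditional mean given $\mathcal H$ as given $\mathcal F_f(t)$. In particular, $M_f(t)$ is $\mathcal A(t)$-measurable.

Let $\mathcal H$ be a member of the refined filtration in which exactly $t$ symbols of $f$ have been revealed. Every other link has then been revealed at least through round $t-1$ and at most through round $t+1$. The first inclusion in (16) follows from statement 3. The second holds because the other links' symbols up to round $t+1$ are determined by the inputs outside the branch of $f$ and the first $t$ symbols of $f$. Thus $\mathbb E[Y_f\mid\mathcal H]=M_f(t)$. This proves statement 1 and identifies the increments.

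Finally, take $\mathcal H$ just before symbol $t+1$ of $f$ is revealed. The reverse symbol of round $t+1$ is $\mathcal H$-measurable, by statement 3. Hence $\Delta M_f(t+1)$ is a function of $\mathcal H$ and the inputs in $L_f$. Applying (16) to its square gives the conditional variance. ∎

### B. Proof of Lemma 2

Let $\mathbf J$ reverse the links. Let $\boldsymbol\Pi$ be the orthogonal projection onto functions of the tail, and put $\boldsymbol\Pi'=\mathbf J\boldsymbol\Pi\mathbf J$. Then $\mathbf P=\mathbf K\mathbf J$, where
$$
\mathbf K=\frac{d\,\boldsymbol\Pi-\mathbf I}{q}=\Big(1-\frac1q\Big)\boldsymbol\Pi+\frac1q(2\boldsymbol\Pi-\mathbf I).
$$
Thus $\mathbf P^2=\mathbf K(\mathbf J\mathbf K\mathbf J)$ is a convex combination of contractions, in which $\boldsymbol\Pi\boldsymbol\Pi'$ has weight $(1-1/q)^2\ge\frac14$.

Applying $\boldsymbol\Pi$ to a function of the head amounts to applying $\mathbf S$. So $\boldsymbol\Pi\boldsymbol\Pi'$ has norm at most $1-\gamma$ on functions with zero average, and $\mathbf P^2$ has norm at most $1-\gamma/4$ there. If $\bar V$ denotes the random average of $V$ over links, it follows that
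$$\|\mathbf P^jV-\bar V\|_{(2)}\le(1-\gamma/4)^{\lfloor j/2\rfloor}\|V\|_{(2)} .$$

The variables $V_f$ and $V_{f'}$ are independent when their tails are more than $2R$ apart. A ball of radius $2R$ has at most $3q^{2R}$ nodes, while the existence of a good node gives $N\ge q^{3R}$. Using $|\mathrm{Cov}(V_f,V_{f'})|\le\frac12(\mathbb EV_f^2+\mathbb EV_{f'}^2)$, we obtain
$$\mathrm{Var}(\bar V)\le3q^{-R}\|V\|_{(2)}^2\le3\cdot2^{-j}\|V\|_{(2)}^2 .$$
Since $\mathbb E\bar V=\langle V\rangle$, the triangle inequality completes the proof. ∎

### C. Proof of Proposition 1

Consider a martingale started at zero, with differences $\epsilon_i$, final value $\xi$ and maximum modulus $\xi^*$. Let $V$ be the sum of its conditional variances and $Q=\sum_i\mathbb E\epsilon_i^4$. Rosenthal's martingale inequality [24, Theorem 2.12] and Doob's inequality give, with absolute constants,
$$
c\,(\mathbb EV^2+Q)\le\mathbb E\xi^4\le\mathbb E(\xi^*)^4\le C\,(\mathbb EV^2+Q).
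\tag{17}
$$

We may assume $\sigma>0$. Let $V_f$ and $Q_f$ be these quantities for the increments of $M_f^{k-j}$ on $(t_0,t_1]$. Orthogonality of increments and (17) give
$$
\langle V\rangle\le\sigma^2,\qquad\|V\|_{(2)}\le C\sigma^2,\qquad\langle Q\rangle\le C\sigma^4 .
\tag{18}
$$
Both $Y_f^{k-j}$ and the symbols on $f$ depend only on inputs within distance $R$ of the tail of $f$. The other inputs can be dropped from the conditioning, so Lemma 2 applies to $V$.

Let $e$ be $k$-good. By Lemma 1, $\xi_e$ is the final value of a martingale whose differences are $q^{-j/2}\Delta M_f^{k-j}(t)$, revealed one link at a time. Its conditional variances sum to $[\mathbf P^jV]_e$, and its fourth moments sum to $q^{-j}[\mathbf P^jQ]_e$. Since $\mathbf P$ is doubly stochastic, (17) and (18) imply
$$
\|\xi^*\|_{(4)}\le C\sigma .
\tag{19}
$$
This proves the first bound in (7).

For the second, put $a=K\sigma$ and $F(x)=(|x|-a)_+^4$. Since $F''(x)=12(|x|-a)_+^2$, Taylor's formula gives
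$$F(x+\epsilon)\le F(x)+F'(x)\epsilon+12(|x|-a)_+^2\epsilon^2+12\epsilon^4 .$$
Sum this along the martingale and take expectations. The linear terms vanish, leaving
$$
\langle F(\xi)\rangle\le12\big\langle(\xi^*-a)_+^2\,\mathbf P^jV\big\rangle+12q^{-j}\langle Q\rangle .
$$
Because $\langle V\rangle\le\sigma^2$, we have pointwise
$$
(\xi^*-a)_+^2\,\mathbf P^jV\le\frac{\sigma^2}{a^2}(\xi^*)^4+(\xi^*)^2\,\big|\mathbf P^jV-\langle V\rangle\big| .
$$
By Cauchy–Schwarz, Lemma 2, (18) and (19), the right side has average at most $C(K^{-2}+\vartheta_j)\sigma^4$. Finally, $q^{-j}\le\vartheta_j$. ∎

### D. Proof of Proposition 2

For (8), apply (6) at time $t+1$ with $t'=t$. Conditional expectation contracts $L^4$, and Proposition 1 on $(0,t]$ bounds $Z(t)$.

For (9), fix a $k$-good link $e$ and define
$$\mathcal DX=\mathbb E[X\mid\mathcal F_e^k(t_1)]-\mathbb E[X\mid\mathcal F_e^k(t_0)] .$$
This operator has norm at most $2$ on $L^4$. By (6),
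$$g_e^k=\mathcal DZ_e(t_1)=\mathcal DZ_e(t_0)+\mathcal D\xi_e .$$
By Proposition 1 on $(0,t_0]$, the first term has $\|\cdot\|_{(4)}$-norm at most $2C_0\|M^{k-j}(t_0)\|_{(4)}$.

Put $\sigma=\|g^{k-j}\|_{(4)}$ and $a=K\sigma$, and let $\tilde\xi_e$ be $\xi_e$ clipped to $[-a,a]$. Let $A$ be the event that $e$ carries a message during the interval, and put $\pi_e=\Pr[A\mid\mathcal F_e^k(t_0)]$.

On $A$, we have $|\mathcal D\tilde\xi_e|\le2a$. On the complement of $A$, the only new information is that $A$ did not occur. The old conditional mean of $\tilde\xi_e$ is then a mixture of the new one, with weight $1-\pi_e$, and a number in $[-a,a]$, with weight $\pi_e$. Hence $|\mathcal D\tilde\xi_e|\le2a\pi_e$ there. It follows that
$$\mathbb E|\mathcal D\tilde\xi_e|^4\le16a^4(\Pr[A]+\mathbb E\pi_e)=32a^4\Pr[A].$$

The average of $\Pr[A]$ over links is at most $\eta$. Also $|\xi-\tilde\xi|=(|\xi|-a)_+$. Proposition 1 therefore yields
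$$
\|\mathcal D\xi\|_{(4)}\le\Big[2K(2\eta)^{1/4}+2C_0^{1/4}(K^{-2}+\vartheta_j)^{1/4}\Big]\sigma .
$$
Choose $K$ and $j$ to make the second term in the bracket at most $\frac18$. Then choose $\eta$ to make the first at most $\frac18$. ∎

### E. Proof of Theorem 1

First let the protocol be deterministic, with finite MSD. Fix a good node $v$. By (2), its target is $y_v=\sum_{k\le3R}c_kX_v^k$. Put $\varepsilon_v^2=\mathbb E(y_v-\hat y_v)^2$.

For $1\le k\le3R$, let $\mathcal H_k$ be generated by the symbols received by $v$ and all inputs not at distance $k$ from $v$. Let $\nu_{v,k}$ be the $L^2$ norm of $\mathbb E[X_v^k\mid\mathcal H_k]$.

If $k>R$, then $\nu_{v,k}=0$. If $k\le R$, the $d$ links into $v$ are $(k-1)$-good, and $X_v^k=d^{-1/2}\sum_fY_f^{k-1}$. Lemma 1, applied to these links in the tree around $v$, and orthogonality of martingale increments give
$$
\nu_{v,k}^2=\frac1d\sum_{f\text{ into }v}\mathbb E\big[M_f^{k-1}(R)^2\big].
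$$
Put $\nu_v^2=\sum_{k>s}\nu_{v,k}^2$. By Proposition 3, there is an integer $s\le C(m+1)$, with $C$ depending only on $\gamma$, such that
$$
\frac1N\sum_{v\text{ good}}\nu_v^2\le\sum_{s\le k<R}\|M^k(R)\|_{(4)}^2\le10^{-4}.
$$
Hence at least 89% of the nodes are good and satisfy $\nu_v\le\frac1{10}$.

For such a node, put $b_k=\mathbb E[(y_v-\hat y_v)X_v^k]$. The variable
$$
U_k=c_kX_v^k-(y_v-\hat y_v)=\hat y_v-\sum_{l\ne k}c_lX_v^l
$$
is $\mathcal H_k$-measurable and has $L^2$ norm at most $|c_k|+\varepsilon_v$. Therefore
$$
|c_k-b_k|=|\mathbb E[U_kX_v^k]|\le(|c_k|+\varepsilon_v)\,\nu_{v,k}.
$$
Take the $\ell^2$ norm over $s<k\le3R$ and use Bessel's inequality, $\sum_kb_k^2\le\varepsilon_v^2$. This gives
$$
\sqrt{\mathcal E_h(s)}-\varepsilon_v\le\nu_v\Big(\sqrt{\mathcal E_h(s)}+\varepsilon_v\Big).
$$
Thus $\varepsilon_v\ge\frac9{11}\sqrt{\mathcal E_h(s)}$, and
$$\mathrm{MSD}\ge0.89\,(9/11)^2\,\mathcal E_h(s)\ge\tfrac12\mathcal E_h(s).$$

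For a randomized protocol, the cost conditional on the seed is at most $2m$ with probability at least $\frac12$. Applying the deterministic bound to those seeds proves (11). ∎

### F. Proof of Proposition 4

Write $\mathbf v(z)=\mathbf x+(1-z/r)^2\mathbf n(z)$. Since $r\ge\frac12$, the noise part of each $\mathbf v_t$ has norm at most $9\sqrt N$.

For $|z|<1$, the parallelogram law gives
$$1-|\varphi(z)|^2\ge1-\tfrac14|1+z|^2\ge\tfrac14|1-z|^2 .$$
Also $\|\mathcal T_k(\mathbf S)\|_2\le1$, so
$$\|\boldsymbol\Psi(u)\|_2\le\frac{1+|u|}{1-|u|}\le\frac4{1-|u|^2}.$$
The transfer function $(1-z)^2\boldsymbol\Psi(\zeta\varphi(z))$ from $\mathbf v$ to $\mathbf a$ therefore has norm at most $16$ in the unit disk. Causality and Parseval's identity yield
$$
\sum_{t<T}\mathbb E\|\mathbf a_t\|_2^2\le256\sum_{t<T}\mathbb E\|\mathbf v_t\|_2^2\le CNT .
$$
An entry $a$ of $\mathbf a_t$ is coded in at most
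$$C\log(2+|a|/\Delta_t)\le C\big(1+|a|^2+\log(1/\Delta_t)\big)$$
bits. Summing proves (14).

Let $\boldsymbol\Psi_t$ be the coefficient of $z^t$ in $\boldsymbol\Psi(\zeta\varphi(z))$. The coefficient of $z^t$ in $\sum_k\varphi(z)^k$ is the probability that a walk with steps uniform on $\{1,2\}$ visits $t$. Hence
$$
\|\boldsymbol\Psi_t\|_2\le2 .
\tag{20}
$$
This gives the bound on $\mathbf w_t$. All series in (13) then converge for $|z|<1$, and setting $z=r$ gives (15). ∎

### G. Proof of Theorem 3

*Lower bound in (a).* Write $\lambda_c=\lambda_0\cos\omega_c$ with $0<\omega_c<\pi$. By (1),
$$
c_k=\Im\int_0^{\omega_c}e^{ik\omega}G(\omega)\,d\omega,\qquad
G(\omega)=\sqrt{\frac qd}\,\frac{2dq\,(e^{i\omega}-q^{-1}e^{-i\omega})\sin\omega}{\pi(d^2-4q\cos^2\omega)} .
$$
The function $G$ is smooth, with $G(0)=0$ and $G(\omega_c)\ne0$. Two integrations by parts give
$$c_k=-k^{-1}\Re\big[e^{ik\omega_c}G(\omega_c)\big]+O(k^{-2}).$$
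Since $\sin\omega_c\ne0$, we have $c_k^2+c_{k+1}^2\ge c/k^2$ for large $k$. Thus $\mathcal E_h(s)\ge c/(s+1)$, and Theorem 2 applies.

*Upper bound in (a).* Write $\lambda_c=\cos\theta$, so that
$$h=\frac\theta\pi+\frac2\pi\sum_{k\ge1}\frac{\sin k\theta}{k}\,\mathcal T_k .$$
Run (13) for $T$ rounds with $\zeta=e^{i\theta}$, $r=1$ and $\Delta_t=((t+1)/T)^2$. Since $T!\ge(T/e)^T$, the bit cost (14) is $O(T)$.

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put $\beta_0=0$ and
$$
\beta_t=\chi(t/T)\int_0^1z^t\,\frac{\varphi'(z)}{\varphi(z)}\,dz\quad(t\ge1),\qquad
\hat{\mathbf y}=\frac\theta\pi\mathbf x+\frac1\pi\,\Im\sum_{t<T}\beta_t\mathbf w_t .
$$

The polynomial $\varphi^k$ has nonnegative coefficients and degree $2k$, and $\int_0^1\varphi^{k-1}\varphi'\,dz=1/k$. The signal part of $\hat{\mathbf y}$ is therefore $h_T(\mathbf S)\mathbf x$ for a polynomial
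$$
h_T=\frac\theta\pi+\frac2\pi\sum_{k\ge1}\chi_k\frac{\sin k\theta}{k}\,\mathcal T_k ,
$$
where $0\le\chi_k\le1$, and $\chi_k=1$ for $k\le T/4$. The $\mathcal T_k$ are orthogonal for the arcsine law, and $\mu$ has bounded density with respect to that law. Hence $\|h-h_T\|_{L^2(\mu)}^2\le C/T$.

For the noise part, put $\mathbf b_t=\sum_{l\le t}\boldsymbol\Psi_{t-l}\mathbf n_l$. By (20), $\|\mathbf b_t\|_2\le2\sqrt N(t+1)^3/T^2$. Summation by parts expresses the noise in $\sum_t\beta_t\mathbf w_t$ as
$$\sum_{t<T}(\beta_t-2\beta_{t+1}+\beta_{t+2})\,\mathbf b_t .$$
The $l$th difference in $t$ of the integral defining $\beta_t$ has modulus at most
$$2\int_0^1z^{t-1}(1-z)^l\,dz=O(t^{-l-1}).$$
The $l$th difference of $\chi(t/T)$ is $O(T^{-l})$. So the second difference of $\beta_t$ is $O((t+1)^{-3})$, and the noise has norm at most $C\sqrt N/T$.

By (4), the limiting MSD is at most $C/T$. Take $T$ proportional to $m$. For bounded $m$, the zero output suffices.

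*Lower bound in (b).* Write $z_0/\lambda_0=(b+b^{-1})/2$ with $|b|<1$. On the infinite tree, a column of $(z_0\mathbf I-\mathbf S)^{-1}$ is a nonzero multiple of $(b/\sqrt q)^{k}$ at distance $k$, as substitution in the resolvent equation shows. Hence $c_k=\Re[\kappa b^k]$ for $k\ge1$, with $\kappa\ne0$. Since $b$ is not real, $c_k^2+c_{k+1}^2\ge c'|b|^{2k}$. Therefore $\mathcal E_h(s)\ge c'|b|^{2s}$.

Put $b=e^{-\tau+i\omega}$. Then
$$|\cos\omega|\cosh\tau\le\tfrac12,\qquad|\sin\omega|\sinh\tau=\delta/\lambda_0 .$$
These imply $\tau\le2\delta/\lambda_0$, and Theorem 2 gives the claim.

*Upper bound in (b).* Write $z_0=(u_0+u_0^{-1})/2$ with $\rho=|u_0|<1$. The same calculation gives
$$\delta\le\tfrac12(\rho^{-1}-\rho)\le2\delta .$$
Hence $\rho\ge\frac12$ and $1-\rho\ge\delta/2$.

Choose $\zeta=u_0/\rho$ and $\Delta_t=1$, and let $r\in[\rho,1)$ solve $\varphi(r)=\rho$. Since $1-\rho=(1-r)(2+r)/2$, we have $1-r\ge\delta/3$. Moreover,
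$$(z_0\mathbf I-\mathbf S)^{-1}=\frac{2u_0}{1-u_0^2}\,\boldsymbol\Psi(u_0).$$
After $T$ rounds, output
$$
\hat{\mathbf y}=\Re\Big[\frac{2\alpha u_0}{1-u_0^2}\sum_{t<T}r^t\mathbf w_t\Big].
$$
By Proposition 4, the bit cost is at most $CT$, and
$$
\sqrt{\mathrm{MSD}}\le C'\sum_{t\ge T}(t+1)r^t\le C'e^{-\delta T/6}.
$$
Taking $T$ proportional to $m$ completes the proof. ∎

## References

[1] X. X. Zheng, W. Liu, X. Lou, S. Vlaski, and T. Y. Al-Naffouri, "Quantitative error feedback for quantization noise reduction of filtering over graphs," arXiv:2506.01404, 2025.

[2] D. I Shuman, P. Vandergheynst, D. Kressner, and P. Frossard, "Distributed signal processing via Chebyshev polynomial approximation," arXiv:1111.5239.

[3] E. Isufi, A. Loukas, A. Simonetto, and G. Leus, "Autoregressive moving average graph filtering," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[4] I. C. M. Nobre and P. Frossard, "Optimized quantization in distributed graph signal filtering," arXiv:1909.12725, 2019.

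[5] L. Ben Saad, B. Beferull-Lozano, and E. Isufi, "Quantization analysis and robust design for distributed graph filters," arXiv:2004.06692, 2020.

[6] O. Teke and P. P. Vaidyanathan, "IIR filtering on graphs with random node-asynchronous updates," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[7] D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, "Distributed event-triggered control for multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[8] W. E. Higgins and D. C. Munson, "Noise reduction strategies for digital filters: Error spectrum shaping versus the optimal linear state-space formulation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 30, 1982.

[9] I. Daubechies, R. A. DeVore, C. S. Güntürk, and V. A. Vaishampayan, "A/D conversion with imperfect quantizers," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[10] H.-I Su and A. El Gamal, "Distributed lossy averaging," arXiv:0901.4134, 2009.

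[11] A. Xu and M. Raginsky, "Information-theoretic lower bounds for distributed function computation," arXiv:1509.00514, 2015.

[12] Y. Yang, P. Grover, and S. Kar, "Rate distortion for lossy in-network function computation: Information dissipation and sequential reverse water-filling," arXiv:1601.06224, 2016.

[13] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," arXiv:1906.05832, 2019.

[14] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[15] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146, 2024.

[16] F. Dufoulon, G. Pandurangan, and P. Robinson, "Tight energy lower bounds for distributed graph algorithms," arXiv:2608.18992, 2026.

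[17] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[18] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, "A new angle on matrix-vector complexity," arXiv:2611.31955, 2026.

[19] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge Univ. Press, 1997.

[20] N. Alon, I. Benjamini, E. Lubetzky, and S. Sodin, "Non-backtracking random walks mix faster," *Commun. Contemp. Math.*, vol. 9, 2007.

[21] Á. Backhausz, B. Szegedy, and B. Virág, "Ramanujan graphings and correlation decay in local algorithms," *Random Struct. Algorithms*, vol. 47, 2015.

[22] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[23] B. D. McKay, "The expected eigenvalue distribution of a large regular graph," *Linear Algebra Appl.*, vol. 40, 1981.

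[24] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
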